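# A Short Proof that Kernelized Stein Discrepancies for Biological Sequences Detect Non-convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of biological sequences are often sampled only approximately, so it is important to be able to check the samples. The KSD-B of Amin, Weinstein and Marks is a kernelized Stein discrepancy built for this purpose. Its main guarantee is that any sequence of distributions whose KSD-B tends to zero converges to the model. In this paper we give an elementary proof of this guarantee, about one page long, that treats vector field and scalar field kernels together. We apply the Stein operator to the indicator of a sublevel set of the likelihood ratio and read off the signs in the resulting finite sum. No Markov process is constructed and no Stein equation is solved. The proof also strengthens the theorem: its drift, integrability and summability hypotheses can all be dropped.

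## 1 Introduction

Many generative models of proteins and nucleic acids, such as energy-based models and Bayesian posteriors, specify a distribution $p$ only up to a constant. Kernelized Stein discrepancies can compare such a model to a distribution $q$ of samples [Liu et al., 2016, Chwialkowski et al., 2016, Gorham and Mackey, 2017]. Amin et al. [2022], hereafter AWM, developed one for sequences of unbounded length, the KSD-B. Their main result (Theorem 3.2, restated as Theorem A.15) is that it *detects non-convergence*: under conditions on the model and the kernel, $\text{KSD-B}_{p,k}(q_n)\to0$ forces $q_n\to p$.

Their proof has four stages. It constructs a Markov jump process and rules out explosion. It obtains a mixing rate from a subgeometric ergodicity theorem [Douc et al., 2009, Hairer, 2021]. It integrates the semigroup to solve the Stein equation. Finally it truncates the solution, with a separate estimate for each type of kernel.

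In this paper we replace these stages with one inequality, which bounds the change in $q/p$ across a single mutation. It shows that $q_n/p$ becomes flat as the discrepancy vanishes. Markov's inequality then keeps mass from escaping to long sequences, and the theorem follows. The only hypotheses we need are that $p$ has connected support, that the kernel's Hilbert space contains delta functions, and that the Stein operator maps some test function to a function tending to infinity.

Several ingredients come from earlier work. Deducing tightness from a function that tends to infinity is due to Gorham and Mackey [2017]. Hodgkinson et al. [2020] and Barp et al. [2024] developed the general strategy of combining tightness with a separation property. For vector field kernels, a short proof can already be assembled by combining this tightness argument with AWM's Proposition A.8, which tests against fields supported on a single edge. That route does not give the scalar half of the theorem. Single-edge fields are generally not gradients, and the scalar case of Proposition A.8 both relies on the Markov process and requires a uniform bound on the mean jump rate under $q_n$, which the theorem does not assume. The separation criterion of Hodgkinson et al. [2020, Proposition 4], used for sequences by Baum et al. [2023], assumes exponential ergodicity.

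Our inequality instead adapts two classical facts about electrical networks: small cuts imply recurrence [Nash-Williams, 1959], and non-negative harmonic functions on a recurrent network are constant [see Lyons and Peres, 2016]. We invoke neither fact. Our contribution is a direct finite form of this argument that applies to the KSD-B, together with the observation that every distribution on sequences has small cuts. An expanded version of AWM appeared as Amin et al. [2023a]. We have not examined its proofs, and all numbering and comparisons here refer to the 2022 paper.

## 2 A discrepancy for distributions over sequences

In this section we recall the definition of the KSD-B and record the two properties of its test functions that we will use.

**Sequences and vector fields.** Let $S$ be the set of finite strings over a finite alphabet $\mathcal B$, and let $|X|$ be the length of $X$. For $X\ne Y$, let $m(X,Y)$ count the single-letter substitutions, insertions and deletions that turn $X$ into $Y$. Every mutation can be undone, so $m$ is symmetric. When $m(X,Y)>0$ we call $(X,Y)$ an edge and write $XMY$ or $(X,Y)\in M$. The resulting graph is connected, each vertex has finitely many neighbors, and the lengths of neighbors differ by at most one. A *vector field* is a function $f:M\to\mathbb R$ with $f(X,Y)=-f(Y,X)$. An example is the gradient $\nabla g(X,Y)=g(Y)-g(X)$ of a function $g$ on $S$.

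**The Stein operator.** Fix a continuous function $\chi$ on $[0,\infty)$ with $\chi(0)=0$ and $\chi(t)=t\chi(1/t)>0$ for $t>0$. (Strict positivity is implicit in AWM, who deduce irreducibility from connectedness. Their theorem would fail for $\chi\equiv0$.) For a distribution $p$ on $S$, the locally balanced rates [Zanella, 2020] and the Stein operator are

$$T_{p,X\to Y}=m(X,Y)\,\chi\!\left(\frac{p(Y)}{p(X)}\right),\qquad \mathcal T_pf(X)=\sum_{YMX}T_{p,X\to Y}\,f(X,Y).$$

As in AWM, $T_{p,X\to Y}=\infty$ when $p(X)=0$, and $\infty\times0=0$.

**The KSD-B.** Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H_k$. There are two types.

- A *vector field kernel* is a kernel on $M$ such that $\mathcal H_k$ consists of vector fields. In this case put $\mathcal F=\{f:\|f\|_k\le1\}$.
- A *scalar field kernel* is a kernel on $S$. In this case put $\mathcal F=\{\nabla g:\|g\|_k\le1\}$.

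For either type,

$$\text{KSD-B}_{p,k}(q)=\sup_{f\in\mathcal F}E_q\mathcal T_pf\in[0,\infty],$$

where the supremum is over those $f$ for which the expectation exists in $[-\infty,\infty]$. We call any positive multiple of an element of $\mathcal F$ a *test field*. By definition, each test field $f$ has a constant $0<C_f<\infty$ such that

$$E_q\mathcal T_pf\le C_f\,\text{KSD-B}_{p,k}(q)\tag{1}$$

for every $q$ for which the left side exists.

**Deltable kernels.** A scalar field kernel is *deltable* if $\mathcal H_k$ contains the indicator of each sequence. A vector field kernel is deltable if, for each edge $(X,Y)$, $\mathcal H_k$ contains the field $\delta_{(X,Y)}$ equal to $1$ at $(X,Y)$, $-1$ at $(Y,X)$ and $0$ elsewhere. This is also called having discrete masses [Jorgensen and Tian, 2015, Amin et al., 2023b]. If $A\subset S$ is finite, then both $\mathbb 1_A$ and $\nabla\mathbb 1_A$ have finite support. So for a deltable kernel of either type,

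$$\nabla\mathbb 1_A\text{ is a test field for every finite }A\subset S.\tag{2}$$

From here on, the proof does not distinguish the two types.

## 3 Detecting non-convergence of distributions

In this section we state our results, which are proved in Appendix A. Write $\Omega=\text{supp}(p)$. Give each edge within $\Omega$ the *conductance*

$$c(X,Y)=p(X)\,T_{p,X\to Y},$$

and set $c(X,Y)=0$ for all other pairs. The conditions on $\chi$ make $c$ symmetric, and positive on edges within $\Omega$. The total conductance of the cut between lengths $L$ and $L+1$ is

$$b_L=\sum_{|X|=L,\ |Y|=L+1}c(X,Y).$$

**The KSD-B controls the likelihood ratio.** Our main tool says that $q/p$ changes little along an edge when the discrepancy is small, up to an error given by the conductance of a distant cut.

**Proposition 3.1.** *Say $k$ is deltable. There are finite constants $K_L$, depending only on $k$ and $L$, with the following property. If $\text{KSD-B}_{p,k}(q)<\infty$, then $q$ is supported in $\Omega$, and $h=q/p$ satisfies*

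$$c(U,W)\,\big(h(W)-h(U)\big)\le K_L\,\text{KSD-B}_{p,k}(q)+\frac{b_L}{p(U)}\tag{3}$$

*for all neighbors $U,W\in\Omega$ and all $L\ge|U|$.*

**Every model has small cuts.** AWM assume that the mean jump rate $\sum_{X,Y}c(X,Y)$ is finite. This gives $b_L\to0$ at once, so a reader who wants only their theorem can skip the next proposition. It shows that the assumption is unnecessary.

**Proposition 3.2.** *For every distribution $p$ on $S$, $\liminf_{L\to\infty}b_L=0$.*

**The KSD-B is faithful.** Suppose $\Omega$ is connected, $k$ is deltable and $\text{KSD-B}_{p,k}(q)=0$. The two propositions give $h(W)\le h(U)$ for every ordered pair of neighbors in $\Omega$. Hence $h$ is constant and $q=p$. This recovers AWM's faithfulness result without its integrability conditions.

**The KSD-B detects non-convergence.** For a sequence of distributions we must also stop mass from escaping to infinity. One more test field does this.

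**Theorem 3.3.** *Say $p$ has connected support $\Omega$, $k$ is a deltable vector field or scalar field kernel, and some test field $\tilde f$ satisfies*

$$\mathcal T_p\tilde f(X)\to\infty\quad\text{as }|X|\to\infty\text{ in }\Omega.\tag{4}$$

*Then every sequence of distributions $(q_n)_n$ on $S$ with $\text{KSD-B}_{p,k}(q_n)\to0$ converges to $p$ in total variation, and hence in distribution.*

When $\Omega$ is finite, condition (4) is vacuous and we may take $\tilde f=0$.

Theorem 3.3 contains AWM's theorem in full. Their Assumption A.10 consists of connected support, a finite mean jump rate, and a drift condition requiring deletions to outweigh insertions. We keep only the first. Their Assumption A.13, in both its vector field form (A) and its scalar field form (B), consists of (4) and the divergence of a certain series, with finite support allowed as an alternative in (B). We keep only (4).

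**The drift condition is not needed.** AWM motivate their drift condition with their Proposition A.9. It asserts that no bounded vector field kernel detects non-convergence for the model

$$p(X)\propto|\mathcal B|^{-L}e^{-\mu L}\quad\text{for }|X|\in\{L,L+1\},\ L\text{ even},\tag{5}$$

where $\mu>0$. This may appear to conflict with Theorem 3.3. However, the distributions in their proof are $p$ conditioned on $|X|\le L$, and these do converge to $p$. The assertion is in fact false as stated.

**Proposition 3.4.** *Say $p$ is given by (5). Some bounded vector field kernel satisfies the hypotheses of Theorem 3.3, and so detects non-convergence.*

## 4 Conclusion

We have shown that the KSD-B detects non-convergence for two elementary reasons. Indicators of finite sets force the likelihood ratio to be nearly constant, and the field $\tilde f$ forces the constant to be one. The mixing rate of the underlying mutation process plays no role. To obtain the guarantee for a new sequence model with connected support, it is enough to choose a deltable kernel and verify (4).

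## A Proofs

Section A.1 fixes notation. Section A.2 contains the whole proof of the theorem. Section A.3 constructs the example in Proposition 3.4, on which nothing else depends.

### A.1 Notation

We write $p_L=\sum_{|X|=L}p(X)$ and $a_+=\max(a,0)$. The total variation distance is $\|p-q\|_{\rm TV}=\sum_X(p(X)-q(X))_+$. Since $\chi(0)=0$, all rates from $\Omega$ to its complement vanish.

### A.2 Proofs of the main results

#### A.2.1 Control of the likelihood ratio

*Proof of Proposition 3.1.* We first check the support. Suppose $N=\text{supp}(q)\setminus\Omega$ is not empty. As $S$ is connected and $N\ne S$, some $X\in N$ has a neighbor $Y\notin N$. The function $\mathcal T_p\nabla\mathbb 1_{\{Y\}}$ is non-negative away from $Y$ and equals $\infty$ at $X$. At $Y$, either it is finite or $q(Y)=0$. Its expectation under $q$ is therefore $\infty$, contradicting (1) and (2).

Now let $A\subseteq\Omega$ be finite. Since $q(X)T_{p,X\to Y}=h(X)c(X,Y)$ and $c$ is symmetric, we have the discrete Green identity (compare AWM's equation 2)

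$$E_q\mathcal T_p\nabla\mathbb 1_A=\sum_{X,Y\in\Omega}h(X)\,c(X,Y)\big(\mathbb 1_A(Y)-\mathbb 1_A(X)\big)=\sum_{X\in A,\ Y\in\Omega\setminus A}c(X,Y)\big(h(Y)-h(X)\big).\tag{6}$$

Both sums have finitely many non-zero terms.

We may assume $h(W)>h(U)$, since otherwise (3) is trivial. Choose

$$A=\{X\in\Omega:\ |X|\le L,\ h(X)\le h(U)\}.$$

Then $U\in A$ and $W\notin A$, so the left side of (3) is one of the terms of the last sum in (6).

If a term of that sum is negative, then $h(Y)<h(X)\le h(U)$. Such a $Y$ can lie outside $A$ only because it is too long, so $|X|=L$ and $|Y|=L+1$. Each such term is at least $-c(X,Y)h(U)$, so the negative terms add up to at least $-b_Lh(U)\ge-b_L/p(U)$. Thus

$$c(U,W)\big(h(W)-h(U)\big)-\frac{b_L}{p(U)}\le E_q\mathcal T_p\nabla\mathbb 1_A\le K_L\,\text{KSD-B}_{p,k}(q).$$

The last step uses (1) and (2), with $K_L$ the maximum of $C_{\nabla\mathbb 1_{A'}}$ over the finitely many sets $A'$ of sequences of length at most $L$. □

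#### A.2.2 Small cuts

*Proof of Proposition 3.2.* Let $\bar\chi=\max_{[0,1]}\chi$. Computing the symmetric quantity $c(X,Y)$ from its more probable endpoint gives $c(X,Y)\le\bar\chi\,m(X,Y)\,(p(X)+p(Y))$. A sequence of length $L$ admits $(L+1)|\mathcal B|$ insertions, and one of length $L+1$ admits $L+1$ deletions. Hence

$$b_L\le\bar\chi\,(L+1)\big(|\mathcal B|\,p_L+p_{L+1}\big).$$

So $\sum_Lb_L/(L+1)<\infty$. Since the harmonic series diverges, $\liminf_Lb_L=0$. □

#### A.2.3 Convergence to the model

*Proof of Theorem 3.3.* After dropping finitely many terms, all the discrepancies are finite, so each $q_n$ is supported in $\Omega$. Put $h_n=q_n/p$.

Let $U,W\in\Omega$ be neighbors. In (3), let $n\to\infty$ with $L$ fixed, and then let $L\to\infty$ along values with $b_L\to0$. Since $c(U,W)>0$, this gives $\limsup_n(h_n(W)-h_n(U))\le0$. The same holds with $U$ and $W$ exchanged. Summing along a path in $\Omega$, we obtain

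$$h_n(Y)-h_n(X)\to0\quad\text{for all }X,Y\in\Omega.\tag{7}$$

By (4), we can add a constant to $\mathcal T_p\tilde f$ to get a function $g\ge0$ on $\Omega$, and the set $F_R=\{Y\in\Omega:g(Y)\le R\}$ is finite for each $R>0$. By (1), $D=\sup_nE_{q_n}g$ is finite. For any $X\in\Omega$, Markov's inequality gives

$$1-\frac DR\le q_n(F_R)=\sum_{Y\in F_R}p(Y)h_n(Y)\le h_n(X)+\sum_{Y\in F_R}|h_n(Y)-h_n(X)|.$$

The last sum tends to zero by (7). Letting $n\to\infty$ and then $R\to\infty$ shows that $\liminf_nh_n(X)\ge1$. By dominated convergence,

$$\|p-q_n\|_{\rm TV}=\sum_{X\in\Omega}p(X)\big(1-h_n(X)\big)_+\to0.\qquad\square$$

### A.3 A bounded kernel for the model (5)

*Proof of Proposition 3.4.* Here $\Omega=S$, and $p(X)$ depends only on $|X|$. All sequences of length $L$ therefore have the same total deletion rate $d_L$ and the same total insertion rate $i_L$. Symmetry of $c$ gives

$$p_L\,i_L=b_L=p_{L+1}\,d_{L+1}.$$

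For $L\ge1$, set $G_L=\sum_{l\ge L}l\,p_l$ and $\varphi_L=G_L/(p_Ld_L)$. A deletion multiplies $p$ by either $1$ or $|\mathcal B|^2e^{2\mu}$, so $d_L\ge aL$ for some $a>0$. Also $p_L$ is within constant factors of $e^{-\mu L}$, so $G_L=O(Lp_L)$. Hence $(\varphi_L)_L$ is bounded.

Define a bounded vector field by $\tilde f(X,Y)=-\tilde f(Y,X)=\varphi_{|X|}$ on edges with $|Y|=|X|-1$, and $\tilde f=0$ on substitutions. For $|X|=L\ge1$,

$$\mathcal T_p\tilde f(X)=d_L\varphi_L-i_L\varphi_{L+1}=\frac{G_L-G_{L+1}}{p_L}=L,$$

so (4) holds.

For $e,e'\in M$, let $k(e,e')=\delta_e(e')+\tilde f(e)\tilde f(e')$. The first summand is the reproducing kernel of the square-summable vector fields, with squared norm $\frac12\sum_{e\in M}f(e)^2$. The second is the reproducing kernel of the span of $\tilde f$. The Hilbert space of a sum of two kernels consists of all sums of an element from each of their spaces [Aronszajn, 1950]. Thus $k$ is a bounded, deltable vector field kernel with $\tilde f\in\mathcal H_k$. □
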